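# Limits of Distance-Certified Safe Control in the Plane via Escape Paths from Growing Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to absolute constants, where a smooth barrier can admit a planar robot that approaches moving obstacles from far away. We consider causal, continuously differentiable barriers that certify a distance $d$ and whose safety filter is feasible wherever they are positive. Let $V\ge v$ bound the speeds of the robot and the obstacles. We prove that a robot starting in an unbounded component of the certified set only visits points from which it could outrun obstacles *growing in all directions* at speed $cv$, where $c>0$ is an absolute constant. This holds in a scene that never moves, provided that a single point might leave the obstacles at speed $v$. For finitely many point obstacles, it also holds when just one of them might move, with $d/16$ in place of $d$. Conversely, for velocity-controlled robots and sufficiently fine scans, any point that can outrun growth at speed $v$ with some slack is certified by an always feasible point-cloud barrier tuned to that point. On a square lattice in which two points may move, we find the largest certifiable depth up to a small additive term.

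## I. Introduction

Control Barrier Functions (CBFs) enforce safety by correcting a nominal input through a quadratic program (QP) [2], and they extend to time-varying safe sets [3]. In unknown dynamic environments, the barrier has to be built from sensor data. Safari and Hoagg [4] smoothly compose local barriers from recent scans. Zarabini, Di Gregorio and Notarstefano [1] compose Gaussian Process barriers built from complete boundary scans, and certify a distance $d$ from the true obstacles. They account for motion by inflating $d$ to $d+v\tau_M$, where $v$ bounds the obstacle speed and $\tau_M$ is the lifetime of a scan. This inflation vanishes as scans become more frequent.

The invariance theorem of [1] assumes that the QP is feasible. The importance of such assumptions is stressed in [5]. They raise two questions: (i) how much of the free space can any smooth barrier certify once feasibility has to be proved, and (ii) does a more informative model of the obstacle motion help?

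Known necessary conditions for CBFs and continuous safe feedback [6], [7] concern a fixed safe set and rely on its Euler characteristic. They do not quantify the effect of obstacle speed. In motion planning, a classical sufficient condition replaces each unpredictable obstacle by a disc growing at speed $v$ [8]. This looks very conservative, since a real obstacle moves in only one direction. We show that, for smooth barriers, the condition is necessary up to constants. We are not aware of an earlier lower bound of this kind.

The paper makes three contributions. First, we prove this necessity for every speed-limited control-affine robot in the plane that starts in an unbounded component of the certified set. One potentially moving point is enough. Second, for velocity-controlled robots, we construct a three-scan barrier that needs no feasibility assumption and matches the lower bound up to constants. Third, we obtain the sharp leading constant on a lattice, and show that a switching controller can go arbitrarily deeper than any such barrier.

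The lower bound uses shortest homotopic paths [9]. It is inspired by the characterization of John disks through their crosscuts [10]. The construction combines backup barriers [11] and their soft-minimum smoothing [12] with temporal averaging of scans, as in [1], [4].

Section II recalls the tools, and Section III states the problem. Section IV gives the main results, which are proved in Section V. Section VI contains examples. The supporting results are proved in the Appendix.

*Notation.* We write $\operatorname{dist}(p,A)$ for the distance from a point to a set, $d_H$ for the Hausdorff distance, and $\operatorname{conv}A$ for the convex hull. The closed disc with center $p$ and radius $r$ is $\bar B(p,r)$. The length of a segment $e=[a,b]$ is $|e|$.

## II. Preliminaries

### A. Preliminaries on Control Barrier Functions

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,$$
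where $\mathcal U$ is compact and convex, and $f,g$ are locally Lipschitz with at most linear growth. A $C^2$ map $P:\mathbb R^n\to\mathbb R^2$ gives the protected point.

The robot has *speed at most $V$* if $\|DP(x)(f(x)+g(x)u)\|\le V$ for all $x$ and $u\in\mathcal U$. It has *velocity authority $V$* if every velocity $y$ of the protected point with $\|y\|\le V$ is produced by an input $u(x,y)\in\mathcal U$ that is continuous in $(x,y)$. The single integrator with $\|u\|\le V$ has both properties. The unicycle simulated in [1] has speed at most $1.35$ m/s and velocity authority $0.9$ m/s.

For a $C^1$ function $H(t,x)$ and a gain $\gamma>0$, the CBF-QP selects the input in $\mathcal U$ closest to the nominal one subject to
$$\partial_tH+\nabla_xH^\top(f+gu)\ge-\gamma H. \tag{1}$$
Let $G(t):=\{x:H(t,x)>0\}$. A trajectory that starts in $G(0)$ and obeys (1) remains in $G(t)$.

### B. Preliminaries on Shortest Homotopic Paths

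Let $\Omega$ be the plane with finitely many open discs removed, whose closures are disjoint. Let $\tilde\Omega$ be its universal cover, with the lifted length metric. We use two standard facts (see [9] for the polygonal case).

- **(F1)** Any two points of $\tilde\Omega$ are joined by a shortest path. Its projection is straight in the interior of $\Omega$, and is tangent to every boundary circle that it touches at an intermediate time.
- **(F2)** Let $L$ be a line in the interior of $\Omega$, or a segment in $\Omega$ that meets $\partial\Omega$ exactly at its endpoints. Every lift of $L$ splits $\tilde\Omega$ into two components, and a transversal crossing passes from one to the other.

## III. Problem Formulation: Feasible Distance-Certified Barriers

The obstacles occupy a nonempty compact set $\mathcal O(t)\subset\mathbb R^2$. Fix $d,v>0$, and write $\lambda:=V/v$. The motion and sensing models follow [1].

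**Assumption 1.** Both $\mathcal O(t)$ and $\partial\mathcal O(t)$ are $v$-Lipschitz in $t$ with respect to $d_H$. □

**Assumption 2.** At each time $kT$, a finite scan $X^k\subset\partial\mathcal O(kT)$ is acquired, with $d_H(X^k,\partial\mathcal O(kT))\le\delta$. Every closed disc of radius $vT+\delta$ contains at most $\nu$ points of $X^k$. □

The bound $\nu$ is not assumed in [1]. It can be enforced by thinning the scans, at the cost of doubling $\delta$. Our lower bounds do not use Assumption 2, and they allow exact, continuous sensing.

**Definition 1.** A *valid rule* for a class $\mathcal M$ of motions assigns to each motion in $\mathcal M$ a $C^1$ function $H$ and a gain $\gamma>0$ such that:

- **(B1)** $H(t,\cdot)$ depends only on the motion during $[0,t]$;
- **(B2)** $H(t,x)>0$ implies $\operatorname{dist}(P(x),\partial\mathcal O(t))\ge d$;
- **(B3)** wherever $H(t,x)>0$, some $u\in\mathcal U$ satisfies (1).

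A state $x\in G(t)$ is *tethered* if its connected component in $G(t)$ has unbounded image under $P$. □

The barrier of [1] satisfies (B1) and (B2). It is positive far from the obstacles, so a unicycle that starts there is tethered.

A smaller class $\mathcal M$ gives a stronger lower bound. Given a compact scene $O$, we use three classes. In each, $\mathcal O(t)=O$ either forever or until some time $t_0$. After $t_0$, the following happens.

- $\mathcal M_{\rm em}(O)$: one point *emerges*. That is, $\mathcal O(t)=O\cup\{q(t)\}$, where $q$ starts in $O$, moves along a segment at speed $v$, and stops.
- $\mathcal M_1(O)$, for finite $O$: one point of $O$ moves along a segment at speed $v$ and stops.
- $\mathcal M_2(O)$, for finite $O$: two points of $O$ move toward each other at speed $v$ and stop.

All these motions satisfy Assumption 1.

**Problem 1.** In the static scene $\mathcal O(t)\equiv O$, find the points $P(x)$ such that $x$ is tethered for some valid rule.

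## IV. Escape Sets: Lower Bound and Matching Barrier

For $\kappa>0$, define the *escape set* $E(d,\kappa)$ as the set of points $p$ that admit a 1-Lipschitz path $\zeta:[0,\infty)\to\mathbb R^2$ with
$$\zeta(0)=p,\qquad \operatorname{dist}(\zeta(s),O)\ge d+\kappa s\quad\text{for all }s\ge0 .$$
From such a point, a robot moving at speed $V$ can keep distance $d$ from obstacles that grow in all directions at speed $\kappa V$.

**Theorem 1 (Lower Bound).** Let the robot have speed at most $V$, with $V\ge v$, and set $c=10^{-5}$. Let $H$ be the barrier that a rule assigns to the static scene $O$, and let $x$ be tethered at some time.

1. **Emerging point:** If the rule is valid for $\mathcal M_{\rm em}(O)$, then $P(x)\in E(d,\,cv/V)$.
2. **One moving obstacle:** If $O$ is finite and the rule is valid for $\mathcal M_1(O)$, then $P(x)\in E(d/16,\,cv/V)$.

In both cases, a trajectory that starts at a tethered state and obeys (1) stays tethered, so its protected point never leaves the respective escape set. □

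The constant $c$ is not optimized. It is independent of the dynamics, of the memory of the rule, and of the number and shape of the obstacles.

For the converse, call a smooth vector field $K$ on $\mathbb R^2$ an *escape field* if $\|K\|\le V$ and $K(p)=Vp/\|p\|$ outside some disc. Denote its flow by $\varphi_s$. Algorithm 1 uses three further ingredients:

- the smoothed norm $\langle y\rangle:=(\|y\|^2+\beta^{-2})^{1/2}$;
- the quadratic cardinal B-spline $Q$, which is $C^1$, nonnegative, supported on $[0,3]$, and whose integer translates sum to one;
- a smooth nondecreasing function $\psi$ that is constant on $[-\infty,-2]$ and equals the identity on $[-1,\infty)$.

---

**Algorithm 1: Feasible Distance-Certified Safe Controller**

**Require:** an escape field $K$ and $\beta,\gamma>0$ such that
$$w:=v+\frac{\delta+\beta^{-1}\log\nu}{T}<V .$$

▷ Set $D=d+3vT+\delta+1/\beta$.

▷ When scan $X^k$ arrives, define
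$$S_k(p)=\beta(V-w)\sum_{q\in X^k}\int_0^\infty e^{-\beta(\langle\varphi_s(p)-q\rangle-ws)}\,ds,\qquad h_k=-\frac1\beta\log S_k .$$

▷ With $h_{-2}=h_{-1}=h_0$, and summing over the nonzero weights, set
$$B(t,p)=\sum_{k\ge-2}Q(t/T-k)\,h_k(p)-D,\qquad H(t,x)=\psi\big(B(t,P(x))\big).$$

▷ Apply the solution of the CBF-QP with constraint (1).

---

The escape field is common to all cloud points and all scans. This is why the spatial and temporal averages preserve feasibility.

**Theorem 2 (Matching Barrier).** Let the robot have velocity authority $V$, let Assumptions 1 and 2 hold, and suppose $w<V$.

1. **Certification and feasibility:** The barrier $H$ of Algorithm 1 is $C^1$. Wherever $H(t,x)\ge0$, we have $\operatorname{dist}(P(x),\partial\mathcal O(t))\ge d$ and the QP is feasible. Every state in $G(t)$ is tethered.
2. **Tightness:** Let $p\in E(d',\kappa)$, with $d'>d$ and $\kappa>v/V$. There is an escape field $K$, depending on $p$ and $O$, with the following property. Take $\delta=T^2$, $\beta=T^{-2}$, and scans whose points are $\delta/2$-separated, with $\nu$ the resulting packing bound. Then, for all small $T$, every state with $P(x)=p$ is tethered at all times in the static scene $O$. □

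For the single integrator and any class between $\mathcal M_{\rm em}(O)$ and the full class of Assumption 1, the two theorems solve Problem 1 up to a constant factor in the growth speed.

**Remark 1.** Theorem 1 does not constrain bounded components of the certified set, such as those produced by range-limited onboard sensing [4]. Nor does it constrain nonsmooth certificates, or filters that are feasible only along the executed trajectory. □

## V. Theoretical Analysis

Section V-A shows that feasibility carries certified paths forward in time, like a cable that the obstacles may never cut. Section V-B converts such a cable into an escape path. Section V-C collects the properties of the scan barriers, and Sections V-D and V-E prove the theorems.

### A. Transport of Certified Paths

**Lemma 1 (Transport).** Let the robot have speed at most $V$, and let $H$ be $C^1$ and satisfy (B3). There are maps $\Phi_{s,t}:G(s)\to G(t)$, $0\le s\le t$, jointly continuous in $(s,t,x)$, such that $\Phi_{s,s}$ is the identity and $t\mapsto P(\Phi_{s,t}(x))$ is $V$-Lipschitz. Moreover, a continuous curve $x(t)\in G(t)$ that is tethered at time $0$ is tethered at all times. □

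The proof is in Appendix A.

### B. From Retractable Paths to Escape Paths

Let $F\subset\mathbb R^2$ be finite and nonempty. A *link* is a segment that joins two points of $F$ and contains no other point of $F$.

A path $\tau:[0,1]\to\mathbb R^2\setminus F$ is *$\lambda$-retractable* if the following holds for each link $e=[a,b]$. There are a continuous motion $a(t)\in e\setminus\{b\}$, $t\in[t_0,t_1]$, with $a(t_0)=a$, and a homotopy $\Gamma:[0,1]\times[t_0,t_1]\to\mathbb R^2$, with $\Gamma(\cdot,t_0)=\tau$, such that:

- **(R1)** $\Gamma(\cdot,t)$ avoids $(F\setminus\{a\})\cup\{a(t)\}$ for every $t$;
- **(R2)** $\Gamma(\cdot,t_1)$ avoids the segment $[a(t_1),b]$;
- **(R3)** the curves $\Gamma(0,\cdot)$ and $\Gamma(1,\cdot)$ have length at most $\lambda|e|$.

In the next two lemmas, $\lambda\ge1$, $r_0>0$, and $\tau$ is a $\lambda$-retractable path from $p$ to $z$ that meets no link of length at most $r_0$. We also assume
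$$\operatorname{dist}(p,F)\ge r_0,\qquad \operatorname{dist}\big(z,\operatorname{conv}(F\cup\{p\})\big)>r_0+\lambda\operatorname{diam}F. \tag{2}$$

The first lemma says that, once $\tau$ is pulled taut, it crosses narrow gaps only near its start.

**Lemma 2 (Covering Bound).** There is a unit-speed path $\sigma:[0,\Lambda]\to\mathbb R^2\setminus F$ from $p$ to $z$ that meets no link of length at most $r_0$ and has the following property. Whenever $\sigma(s)$ lies on a link $e$, the set $\sigma([0,s])$ is covered by at most $1+\lambda$ squares of side $4|e|$. □

The second lemma pushes $\sigma$ away from $F$, one scale at a time.

**Lemma 3 (Escape Path).** There is a 1-Lipschitz path $\zeta:[0,\infty)\to\mathbb R^2$ with $\zeta(0)=p$ and
$$\operatorname{dist}(\zeta(s),F)\ge \frac{r_0}{16}+\frac{cs}{\lambda}\quad\text{for all }s\ge0. \qquad\square$$

The proofs are in Appendices B and C.

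### C. Properties of the Scan Barriers

Let $\mathcal A$ be the open set of points whose forward trajectory under $K$ is unbounded.

**Lemma 4 (Scan Barriers).** Under the hypotheses of Theorem 2, $h_k$ is upper semicontinuous, equals $-\infty$ outside $\mathcal A$, and is $C^1$ on $\mathcal A$. On $\mathcal A$,
$$h_k\le\operatorname{dist}(\cdot,X^k)+1/\beta,\qquad \nabla h_k^\top K\ge w,\qquad h_k-h_{k-1}\ge-wT. \tag{3}$$

**Lemma 5 (Escape Field).** Let $p\in E(d',\kappa)$, with $\kappa<1$, and let $m<d'$. There is an escape field with $\operatorname{dist}(\varphi_s(p),O)\ge m+\kappa Vs$ for all $s\ge0$. □

The proofs are in Appendices D and E.

### D. Proof of Theorem 1

Let $x$ be tethered at time $t_0$, and put $p=P(x)$. Since $G(t_0)$ is open, it contains a path $\xi\mapsto x_\xi$, $\xi\in[0,1]$, from $x$ to a state whose protected point $z$ is as far away as (2) requires. Set $\tau(\xi)=P(x_\xi)$.

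Take any motion in the class that is static until $t_0$. By (B1), its barrier has the same set $G(t_0)$. Lemma 1, applied to that barrier, gives a homotopy
$$\Gamma(\xi,t):=P(\Phi_{t_0,t}(x_\xi)),\qquad t\ge t_0, \tag{4}$$
which is $V$-Lipschitz in $t$. We claim that
$$\operatorname{dist}(\Gamma(\xi,t),\mathcal O(t))\ge d. \tag{5}$$
For finite $\mathcal O(t)$, this is (B2). For an emerging point, $\partial\mathcal O(t)=\partial O\cup(\{q(t)\}\setminus O)$. The image of $\Gamma$ is connected, avoids $\partial O$, and contains $z\notin O$. It therefore lies outside $O$, and (5) again follows from (B2).

*One moving obstacle.* Take $F=O$ and $r_0=d$. By (5) at time $t_0$, the path $\tau$ meets no link of length at most $d$, and $\operatorname{dist}(p,F)\ge d$.

Given a link $e=[a,b]$, move $a$ toward $b$ at speed $v$, and stop it at a positive distance less than $d$ from $b$. Then (5) gives (R1) and (R2). The motion lasts at most $|e|/v$, which gives (R3). Lemma 3 now yields $p\in E(d/16,cv/V)$.

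*Emerging point.* Let $Z=\{y:\operatorname{dist}(y,O)<d\}$, which is open and bounded. Fix $\eta>0$ and a finite set $F\subset Z$ such that each point of $Z$ is within $\eta$ of $F$. Take $r_0$ smaller than $\operatorname{dist}(p,F)$ and than the length of every link.

Given a link $e=[a,b]$, choose $o\in O$ with $\|a-o\|<d$. Let $a(t)$ move from $a$ toward $b$ at speed $v$, and stop before $b$ at a time $t_1$ with $[a(t_1),b]\subset Z$. Let the emerging point be $q(t)=o+a(t)-a$. By (5), $\Gamma(\cdot,t)$ avoids both $Z$ and $a(t)$. Hence (R1)–(R3) hold.

Lemma 3 gives a 1-Lipschitz path $\zeta_\eta$ from $p$ with $\operatorname{dist}(\zeta_\eta(s),Z)\ge cs/\lambda-\eta$. By the Arzelà–Ascoli theorem, a subsequence converges as $\eta\to0$ to a 1-Lipschitz path $\zeta$ with $\operatorname{dist}(\zeta(s),Z)\ge cs/\lambda$. This path lies outside $Z$, where $\operatorname{dist}(\cdot,O)=d+\operatorname{dist}(\cdot,Z)$. Thus $p\in E(d,cv/V)$.

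The statement about trajectories follows from the last part of Lemma 1. □

### E. Proof of Theorem 2

By Lemma 4, $B$ is $C^1$ for $p\in\mathcal A$. Near any $(t,p)$ with $p\notin\mathcal A$, upper semicontinuity gives $B<-2$, so $\psi(B)$ is locally constant. Hence $H$ is $C^1$.

Suppose $H(t,x)\ge0$, and let $p=P(x)$. Then $p\in\mathcal A$, and $h_k(p)\ge D$ for some scan of age less than $3T$. The first bound in (3) and Assumptions 1 and 2 give
$$\operatorname{dist}(p,\partial\mathcal O(t))\ge D-1/\beta-\delta-3vT=d .$$

Next, $Q'(r)=\Delta(r)-\Delta(r-1)$, where $\Delta$ is the unit hat function on $[0,2]$. The integer translates of $\Delta$ are nonnegative and sum to one. Therefore
$$\partial_tB=\frac1T\sum_{k\ge-1}\Delta(t/T-k)\,(h_k-h_{k-1})\ge-w,\qquad \nabla_pB^\top K\ge w .$$
The input $u(x,K(p))$ thus gives $\dot H\ge0\ge-\gamma H$, which proves feasibility.

Now freeze $t$ and follow this feedback from a state in $G(t)$. The function $H(t,\cdot)$ increases and the protected point tends to infinity, so the state is tethered.

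For tightness, we may assume $v/V<\kappa<1$. Fix $m\in(d,d')$ and take $K$ from Lemma 5. By packing, $\nu=O(T^{-2})$, and scans of the static scene have at most $N=O(T^{-4})$ points. Hence $w\to v$ as $T\to0$, and $w<\kappa V$ for small $T$. Then
$$S_k(p)\le N\,\frac{V-w}{\kappa V-w}\,e^{-\beta m},\qquad B(t,p)\ge m-D-\frac1\beta\log\frac{N(V-w)}{\kappa V-w}.$$
The last expression does not depend on $t$ and tends to $m-d>0$. □

## VI. Examples

### A. Sharp Depth in a Lattice

When two points may move, a ring of obstacles gives a bound with no loss in the constant.

**Proposition 1 (Ring Bound).** Let $O$ be finite, let the robot have speed at most $V$, and let the rule be valid for $\mathcal M_2(O)$. Let $x$ be tethered in the static scene. Suppose that a closed polygon with vertices in $O$ avoids $P(x)$ and has nonzero winding number around it. Then some side $e$ of the polygon satisfies
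$$\operatorname{dist}(P(x),e)\le\lambda\,(|e|/2-d). \qquad\square$$

The proof is in Appendix F.

Let $O$ be a large square block of the square lattice with spacing $\ell>2d$. Define the *depth* of a point in the block as its distance from the bounding square. By Proposition 1, no tethered state is deeper than $\lambda(\ell/2-d)$.

Conversely, let $\kappa=v/V<1$. Start at depth $h$ on the midline of a central lane and move straight out. Inside the block, the distance from $O$ is at least $\ell/2$. At distance $y$ beyond the block, it is
$$\sqrt{\ell^2/4+y^2}\ \ge\ \tfrac\ell2\sqrt{1-\kappa^2}+\kappa y .$$
For the single integrator, Theorem 2 therefore certifies every depth $h<\lambda\big(\tfrac\ell2\sqrt{1-\kappa^2}-d\big)$. The supremum $h^*$ of the certifiable depths satisfies
$$\frac Vv\Big(\frac\ell2-d\Big)-\frac{\ell v}{2V}\ \le\ h^*\le\ \frac Vv\Big(\frac\ell2-d\Big).$$

For illustration, take $\ell=2$ m and the simulation parameters of [1], where $d=0.45$ m and $v=0.19$ m/s. The barrier of [1] is positive along every lane midline. Yet no rule valid for $\mathcal M_2(O)$ lets their unicycle, starting from a tethered state, reach a depth of $4$ m.

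### B. A Switching Controller Reaches Any Depth

The restriction in Theorem 1 comes from the certificate, since safety alone does not impose it. Let the robot have velocity authority $V\ge10v$ and observe the obstacles exactly. Let the motion belong to $\mathcal M_{\rm em}(O)$ or $\mathcal M_1(O)$.

The robot follows any prescribed path at distance at least $8d$ from $O$. If the moving point reaches distance $d$ from $O$, the robot stops and fixes a circle of radius $3d$ through its position. This circle is at least $2d$ from $O$. Whenever the moving point comes within $2d$, the robot runs at speed $V$ to the antipode, along the semicircle on the side away from that point.

When a run starts, the point is at least $2d$ from the whole semicircle and at least $4d$ from the antipode. During the run, it moves at most $3\pi dv/V<d$. The robot therefore keeps distance $d$, and ends each run more than $3d$ from the point.

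In a lattice with $\ell=16d$, this controller is always safe, and it reaches any depth in the static scene. Every point of the block is within $12d$ of $O$. Theorem 1 therefore limits all valid rules for the same classes to tethered states of depth at most $12d\lambda/c$, whatever the size of the block.

### C. The Feasibility Assumption of [1]

Consider the unicycle and the barrier of [1]. In their notation, let
$$\varrho=\big((D_M+\delta_N^0)^2+\log N_0/\beta_0\big)^{1/2}.$$
By [1, Lemma 1], the initial barrier is positive at all points farther than $\varrho$ from the first scan.

Take two disc obstacles whose gap initially exceeds $2\varrho$ and later drops below $2d$. Then $G(0)$ contains a loop, at fixed heading, whose winding numbers about the two centers are $1$ and $0$. If (B3) held, Lemma 1 would transport this loop and preserve both numbers. Once the gap is below $2d$, the loop misses the segment joining the centers, so the two numbers must be equal.

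Hence the QP of [1] is infeasible at some certified state, for every gain, all finite actuator limits, and arbitrarily slow obstacles. This is consistent with the theorem of [1], which is conditional. A particular trajectory may also avoid the infeasible states.

## VII. Conclusions

We studied causal smooth barriers in the plane that certify a distance and are feasible wherever they are positive. On the unbounded components of their certified sets, one potentially moving point is as restrictive, up to constants, as obstacles that grow in every direction. The margin must therefore grow linearly along a whole escape path, however short the lifetime of a scan. For velocity-controlled robots, a three-scan barrier attains this margin at any chosen target point without a feasibility assumption. The best constant for general scenes remains open.

## Appendix

### A. Proof of Lemma 1

At each $(t,x)$ with $H>0$, the input given by (B3) satisfies $\dot H>-(\gamma+1)H$. For that fixed input, the inequality persists in a neighborhood. It is affine in $u$, and $\mathcal U$ is convex. A partition of unity therefore gives a smooth feedback $\bar u(t,x)\in\mathcal U$ with $\dot H\ge-(\gamma+1)H$ on $\{H>0\}$.

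Closed-loop solutions under $\bar u$ are unique and depend continuously on their initial data. Along them, $H$ decays at most exponentially, and linear growth excludes blow-up. So they exist for all later times and stay in $\{H>0\}$. Let $\Phi_{s,t}$ be this flow. The Lipschitz claim follows from the speed bound.

The map $\Phi_{0,t}$ moves protected points by at most $Vt$. It thus sends the component of $x(0)$ to a connected subset of $G(t)$ with unbounded image under $P$. The path $s\mapsto\Phi_{s,t}(x(s))$, $s\in[0,t]$, joins this subset to $x(t)$ within $G(t)$. □

### B. Proof of Lemma 2

*Step 1: Freezing the moving point.* For each link $e=[a,b]$, fix a square grid of mesh $2|e|$ whose lines avoid $F\cup\{p\}$ and which has $e$ in the interior of one cell.

In coordinates with $e$ on the first axis and $a<b$, let $R_e=[a-\epsilon,b]\times[-\epsilon,\epsilon]$. Take $\epsilon$ so small that $R_e$ lies in the interior of that cell and meets $F$ only in $a$ and $b$. Let $l_t$ be the piecewise linear homeomorphism of $\mathbb R$ that is the identity outside $[a-\epsilon,b]$ and has one interior breakpoint, $l_t(a(t))=a$. With $\chi(y_2)=\max\{0,1-|y_2|/\epsilon\}$, set
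$$\Psi_t(y_1,y_2)=\big((1-\chi(y_2))\,y_1+\chi(y_2)\,l_t(y_1),\ y_2\big).$$
Each $\Psi_t$ is a homeomorphism, is the identity outside $R_e$, and maps $[a(t),b]$ onto $e$. Moreover, $\Psi_{t_0}$ is the identity.

Put $\Gamma_e(\xi,t)=\Psi_t(\Gamma(\xi,t))$. This homotopy starts at $\tau$ and avoids $F$ by (R1). Its final path avoids $e$ by (R2). Its far end $\Gamma_e(1,\cdot)$ avoids $e$ by (R3) and (2).

*Step 2: The taut path.* Remove small open discs centered at the points of $F$ to obtain a domain $\Omega$. Choose them so that their closures are disjoint and miss $\tau$, all the grids, and the images of all the $\Gamma_e$. Require also that each link meets only the closed discs at its own endpoints. This is possible because there are finitely many links.

Lift $\tau$ to a path from $\tilde p$ to $\tilde z$ in $\tilde\Omega$. Let $\tilde\sigma$ be a shortest path between these points, and let $\sigma$ be its projection.

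At intermediate times, $\sigma$ meets grid lines and links only transversally. Otherwise, by (F1), it would run along one of them. Along a grid line, it would extend backward to $p$, which is not on the line. Along a link, it would continue until it hit a boundary circle at a right angle, contradicting (F1).

Furthermore, $\tilde\sigma$ meets each lift of a grid line, or of $e\cap\Omega$, at most once. Indeed, the straight piece between two points of such a lift is the unique shortest path between them. Two meetings would force $\tilde\sigma$ to run along the lift.

*Step 3: The near end reaches every crossed link.* The covering claim is trivial for $s=0$, and $z$ lies on no link. So let $\sigma(s)\in e$ with $0<s<\Lambda$, and let $\tilde e$ be the lift of $e\cap\Omega$ through $\tilde\sigma(s)$.

By Step 2 and (F2), $\tilde e$ separates $\tilde p$ from $\tilde z$. In particular, $\tau$ meets $e$, so $|e|>r_0$. Since $p$ also lies on $\tau$, the path $\sigma$ meets no link of length at most $r_0$.

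Lift $\Gamma_e$, starting from the lift of $\tau$. Initially its two ends lie on opposite sides of $\tilde e$, and finally they lie on the same side. The far end never meets $\tilde e$. Hence the near end $\tilde\alpha$, which is the lift of $\Gamma_e(0,\cdot)$ from $\tilde p$, meets $\tilde e$.

*Step 4: Counting.* Consider one of the two families of parallel lines in the grid of $e$. Let $\tilde L_1,\dots,\tilde L_j$ be the lifts of such lines that $\tilde\sigma$ crosses during $[0,s]$, in order, and let $L_i$ be their projections.

These lifts are pairwise disjoint and disjoint from $\tilde e$. Each is crossed once, so $\tilde L_i$ separates $\tilde p$ from $\tilde L_{i+1}$ and from $\tilde e$. Therefore $\tilde\alpha$ meets $\tilde L_1,\dots,\tilde L_j$ in this order.

Whenever $\Gamma_e(0,t)$ lies on the grid, it lies outside $R_e$ and equals $\Gamma(0,t)$. So the original curve $\Gamma(0,\cdot)$ meets $L_1,\dots,L_j$ in order. Each index with $L_{i+1}\ne L_i$ costs it a length of at least $2|e|$. By (R3), there are at most $\lambda/2$ such indices. The same holds for the other family.

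Cut $\sigma|_{[0,s]}$ whenever it meets a line different from the previously met line of the same family. This leaves at most $1+\lambda$ pieces. Each piece stays within $2|e|$ of one line of each family, so it lies in a square of side $4|e|$. □

### C. Proof of Lemma 3

Take $\sigma$ from Lemma 2. Set $r_k=2^kr_0$ and $\rho_k=r_k/4$. Let $\bar s_k$ be the last time at which $\sigma$ meets a link of length at most $r_k$, with $\bar s_k=0$ if there is none. Put $s_0=0$ and $s_k=\bar s_k+r_0$ for $k\ge1$. These times are nondecreasing, and $s_k<\Lambda$ by (2). On $[s_k,\Lambda]$, the path $\sigma$ meets no link of length at most $r_k$.

*Step 1: Free directions.* For $s\ge s_k$, let $F_k(s)=F\cap\bar B(\sigma(s),2\rho_k)$. We claim that $\sigma(s)\notin\operatorname{conv}F_k(s)$.

Otherwise, $\sigma(s)$ lies in a possibly degenerate triangle with vertices in $F$ and sides of length at most $r_k$. Since $z$ is outside this triangle, $\sigma$ meets one of its sides at a time not before $s$. That side is a union of links of length at most $r_k$, a contradiction.

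Consequently, the set of unit vectors
$$J_k(s)=\{\omega:\ \omega^\top(a-\sigma(s))<0\ \text{ for all }a\in F_k(s)\}$$
is a nonempty open arc or the whole circle. For $\omega\in J_k(s)$ and $0\le r\le\rho_k$,
$$\operatorname{dist}(\sigma(s)+r\omega,F)\ge r. \tag{6}$$
For points of $F_k(s)$, this follows from the sign condition. All other points of $F$ are at distance at least $2\rho_k-r\ge r$.

*Step 2: One scale.* Consider the pairs $(s,\omega)$ with $s\in[s_k,s_{k+1}]$ and $\omega\in J_k(s)$. Since $F$ is finite, $F_k(s')\subseteq F_k(s)$ for $s'$ near $s$. So these pairs form a relatively open subset of the product of the interval and the circle. Its fibers are nonempty and connected, hence it is connected. Its image
$$Y_k=\{\sigma(s)+\rho_k\omega:\ s\in[s_k,s_{k+1}],\ \omega\in J_k(s)\}$$
is connected, and by (6) it is at distance at least $\rho_k$ from $F$.

Choose $\omega_k\in J_k(s_k)$ for every $k$. Since $J_{k+1}(s_{k+1})\subseteq J_k(s_{k+1})$, the set $Y_k$ contains both
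$$y_k=\sigma(s_k)+\rho_k\omega_k\qquad\text{and}\qquad y_k'=\sigma(s_{k+1})+\rho_k\omega_{k+1}.$$
By connectedness, some finite chain in $Y_k$ joins $y_k$ to $y_k'$ with steps of length at most $\rho_k$. Take such a chain with the least number $n_k$ of points. Its polygon is at distance at least $\rho_k/2$ from $F$, and its nonconsecutive points are more than $\rho_k$ apart.

By Lemma 2, $\sigma([0,\bar s_{k+1}])$ is covered by at most $1+\lambda$ squares of side $4r_{k+1}=32\rho_k$. The set $Y_k$ lies within $r_0+\rho_k\le5\rho_k$ of these squares. The discs of radius $\rho_k/2$ around the odd-numbered points of the chain are disjoint, and they lie in the union of the concentric squares of side $43\rho_k$. Comparing areas gives
$$n_k\le2\cdot\frac{4\cdot43^2}{\pi}(1+\lambda)\le10^4\lambda .$$

*Step 3: Concatenation.* Start with the segment from $p$ to $y_0$. It has length $\rho_0$ and is at distance at least $r_0-\rho_0\ge\rho_0$ from $F$. At stage $k=0,1,\dots$, follow the polygon from $y_k$ to $y_k'$, and then the segment from $y_k'$ to $y_{k+1}$. This segment has length $\rho_k$. By (6) at scale $k+1$, it is at distance at least $\rho_k$ from $F$.

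Let $\zeta$ be the arclength parametrization of the resulting curve, which has infinite length. Count the initial segment as part of stage $0$. If $\zeta(s)$ belongs to stage $k$, then
$$s\le\rho_0+\sum_{i\le k}n_i\rho_i\le2\cdot10^4\lambda\rho_k .$$
Therefore
$$\operatorname{dist}(\zeta(s),F)\ge\frac{\rho_k}{4}+\frac{\rho_k}{4}\ge\frac{r_0}{16}+\frac{s}{8\cdot10^4\lambda}\ge\frac{r_0}{16}+\frac{cs}{\lambda}. \qquad\square$$

### D. Proof of Lemma 4

Outside $\mathcal A$, the trajectory is bounded and $w>0$, so $S_k=\infty$. By Fatou's lemma, $S_k$ is lower semicontinuous, so $h_k$ is upper semicontinuous.

Near a point of $\mathcal A$, all trajectories are radial with speed $V$ after a common time. The integrand and its gradient in $p$ are then bounded, locally uniformly, by a multiple of $(1+s)e^{-\beta(V-w)s}$. Hence $S_k$ is finite, positive and $C^1$ on $\mathcal A$.

For $q\in X^k$, we have $\langle\varphi_s(p)-q\rangle\le\|p-q\|+1/\beta+Vs$. Integrating gives $S_k(p)\ge e^{-\beta(\|p-q\|+1/\beta)}$, which is the first bound in (3).

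Shifting the variable of integration gives $S_k(\varphi_r(p))\le e^{-\beta wr}S_k(p)$ for $r\ge0$. Thus $h_k(\varphi_r(p))\ge h_k(p)+wr$, which yields the second bound.

The third bound is trivial for $k\le0$. For $k\ge1$, Assumptions 1 and 2 let us match each point of $X^k$ to a point of $X^{k-1}$ within distance $vT+\delta$. No point of $X^{k-1}$ is used more than $\nu$ times. Since $\langle\cdot\rangle$ is 1-Lipschitz,
$$S_k\le\nu e^{\beta(vT+\delta)}S_{k-1}=e^{\beta wT}S_{k-1}. \qquad\square$$

### E. Proof of Lemma 5

Since $\kappa<1$ and $O$ is bounded, there is $R>\|p\|$ with the following property. On $\{\|y\|\ge R\}$, unit-speed outward radial motion increases the distance to every point of $O$ at rate at least $\kappa$.

Stop an escape path from $p$ at its first point $y^*$ with $\|y^*\|=R$. Replace it by a fine inscribed polygon, and take a shortest path from $p$ to $y^*$ within the trace of that polygon. This path is simple. Append the outward ray from $y^*$ and round the corners.

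These operations displace points by an arbitrarily small amount and do not increase the arclength at which they are reached. We obtain a smooth, properly embedded, unit-speed curve $\zeta^*$ from $p$ with $\operatorname{dist}(\zeta^*(s),O)\ge m+\kappa s$. It is radial outside $\bar B(0,R+1)$.

The field $V\dot\zeta^*$ along this curve extends locally to smooth fields of norm at most $V$. A partition of unity combines these extensions with the radial field outside $\bar B(0,R+1)$, and with the zero field on a bounded set away from the curve. The result is an escape field with $\varphi_s(p)=\zeta^*(Vs)$. □

### F. Proof of Proposition 1

Identify the plane with $\mathbb C$. As in Section V-D, take a certified path $\tau$ from $p=P(x)$ to a distant point $z$.

For an oriented side $e=[a,b]$, the quotient $(y-b)/(y-a)$ has a principal argument in $(-\pi,\pi)$ that is continuous for $y\notin e$. The sum of these arguments over all sides is $2\pi$ times the winding number of the polygon around $y$.

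Let $\theta_e$ be the continuous argument of the quotient along $\tau$ that is principal at $z$. The product of the quotients is $1$, so $\sum_e\theta_e$ is constant along $\tau$, and it vanishes at $z$. The winding number around $p$ is nonzero. Hence, for some side $e=[a,b]$, the value of $\theta_e$ at $p$ is not principal. In particular, $\tau$ meets $e$, so $|e|\ge2d$.

Fix $\epsilon\in(0,d)$. Move $a$ and $b$ toward each other for a time $(|e|/2-d+\epsilon)/v$, and let $\Gamma$ be the homotopy (4). Extend $\theta_e$ to a continuous argument of $(\Gamma-b(t))/(\Gamma-a(t))$.

The far end of $\Gamma$ never meets $e$. By (5), the final path misses the final segment, whose length is less than $2d$. The argument is therefore principal at the near end at the final time. It was not principal there initially, so the near end meets $[a(t),b(t)]\subseteq e$ at some time. Thus $\operatorname{dist}(p,e)\le\lambda(|e|/2-d+\epsilon)$, and we let $\epsilon\to0$. □

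## References

[1] D. Zarabini, S. Di Gregorio, and G. Notarstefano, "Distance-certified safe control in unknown environments via spatio-temporal composition of Gaussian processes," arXiv:2611.19025, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[3] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Syst. Lett.*, 2019.

[4] A. Safari and J. B. Hoagg, "Time-varying soft-maximum barrier functions for safety in unmapped and dynamic environments," arXiv:2409.01458, 2024.

[5] T. Kim, "Is your safe controller actually safe? A critical review of CBF tautologies and hidden assumptions," arXiv:2603.06954, 2026.

[6] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," *J. Geom. Mech.*, 2022.

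[7] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[8] J. van den Berg and M. Overmars, "Planning time-minimal safe paths amidst unpredictably moving obstacles," *Int. J. Robot. Res.*, 2008.

[9] J. Hershberger and J. Snoeyink, "Computing minimum length paths of a given homotopy class," *Comput. Geom.*, 1994.

[10] R. Näkki and J. Väisälä, "John disks," *Expo. Math.*, 1991.

[11] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," in *Proc. IEEE Conf. Decis. Control*, 2021.

[12] P. Rabiee and J. B. Hoagg, "Soft-minimum and soft-maximum barrier functions for safety with actuation constraints," *Automatica*, 2025.
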